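# One More Item: How Precisely a Crowd's Rankings Determine a Shared Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how precisely a shared Mahalanobis metric is determined by the orders in which users with unknown ideal points rank a fixed catalog of $n$ items in $\mathbb R^d$. We first consider Gaussian items and an unlimited crowd. With fewer than $\binom{d+2}{2}$ items, the error is unbounded. With exactly $\binom{d+2}{2}$ items, it is $d^{-(3+o(1))d}$. More generally, for subexponential catalogs the error is $1/S$ up to a quasi-polynomial factor, where $S$ is the number of partitions of the items into $n-d-1$ blocks. We then show that the minimax error with $K$ users is $(SK)^{-1/(d+1)}+1/S$, up to a factor of the same kind. In fixed dimension it is $n^{-2}K^{-1/(d+1)}+n^{-2d-2}$ up to logarithms. Any solution of a convex feasibility problem attains these rates.

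## 1 Introduction

A recommender system shows one catalog to many people. They want different things, yet they may agree on which items resemble each other. The system observes only their choices, so it must infer this common notion of similarity from ordinal data.

We use the model of Canal, Mason, Vinayak and Nowak [1]. The items $x_1,\dots,x_n\in\mathbb R^d$ are known, with $d\ge2$. User $k$ has an unknown ideal point $u_k$ and ranks the items by $\|x_i-u_k\|_M$, where the unknown matrix $M\succ0$ is shared. In terms of the pseudo-ideal point $v=-2Mu$, the answer to a pair $p=(i,j)$ is the sign of
$$\delta_p(M,v)=x_i^TMx_i-x_j^TMx_j+v^T(x_i-x_j).$$

Let $D=d(d+1)/2$. When the values $\delta_p$ are observed, [1] shows that $D+d+1$ generic items are necessary and sufficient for identifying $M$. In that setting a crowd only divides the labor, since one user answering every query reveals as much. For binary answers, [1] proves recovery under a known noise law, which lets repeated queries reveal the size of $\delta_p$.

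Users who answer consistently fall under neither result. Each reveals a ranking and nothing more, so some ambiguity always remains. How much remains, and can a crowd remove more of it than one user can?

*We show that a crowd's rankings are almost as informative as exact measurements, starting at exactly the same number of items, and we determine how many users this takes.* Our contributions are:

- **The resolution of a catalog.** It is essentially the reciprocal of a Stirling number. Item number $D+d+1$ takes the error from infinite to superexponentially small.
- **Recovery guarantees** for every metric that fits the rankings of $K$ users.
- **Minimax lower bounds** showing that each further bit of precision costs a factor of about $2^{d+1}$ in the size of the crowd.

**Summary of related work:** Simultaneous metric and preference learning was introduced in [2] and extended to crowds in [1]. Wang, So and Vinayak [3] treat users who answer few queries. The recovery guarantees in [1, 3] use exact measurements or a noise model. The observation that a population's rankings carry metric information is due to Coombs [4], and the resulting sets of rankings have been studied combinatorially [5, 6, 7]. We know of no earlier rate for the accuracy with which they determine $M$. Appendix B gives further credits.

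**Notation:** Let $X=[x_1,\dots,x_n]$ and $h(\Delta)=(x_i^T\Delta x_i)_{i\le n}$. Symmetric matrices carry the Frobenius inner product and norm, and $Z$ is a standard Gaussian element of that space. A *Gaussian catalog* has i.i.d. $\mathcal N(0,I)$ items. Let $\mathcal M=\{M:I/2\preceq M\preceq2I\}$. The positive constants $c,C$ are absolute unless stated otherwise and may change between occurrences.

## 2 Resolution from an unlimited crowd

Rankings do not depend on the scale of $M$, so we measure error by
$$\operatorname{dist}(M,M')=\log\frac{\lambda_{\max}(M^{-1}M')}{\lambda_{\min}(M^{-1}M')}.$$
This is Hilbert's projective metric, which is invariant under linear changes of coordinates. All rankings below are strict.

**Definition 2.1.** A matrix $M'\succ0$ *explains* a ranking if some ideal point induces that ranking under $M'$. The *resolution* $\rho_\infty$ is the supremum of $\operatorname{dist}(M,M')$ over all $M'$ that explain every ranking explained by $M$.

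We first describe what rankings reveal. As in [3], call a catalog *generic* if the differences $x_i-x_j$ along any forest with at most $d$ edges are linearly independent. Gaussian catalogs are generic almost surely.

For a partition $F$ of the items, let $W_F\subset\mathbb R^n$ consist of the vectors that sum to zero on each block. These are the row spaces of the selection matrices of [1]. Call $F$ a *test* if it has $n-d-1$ blocks, so that $\dim W_F=d+1$. The number $S$ of tests is a Stirling number of the second kind. For $n\ge D+d+1$,
$$e^{-8}\,\frac{n^{2d+2}}{2^{d+1}(d+1)!}\le S\le\frac{n^{2d+2}}{2^{d+1}(d+1)!}.\tag{1}$$

For a generic catalog, each test has a unit vector $w_F\in W_F\cap\ker X$, unique up to sign. Put $Q_F=\sum_iw_{F,i}x_ix_i^T$. Choose a forest whose components are the blocks of $F$. Its edges $p=(i,j)$ can be oriented so that $w_F=\sum_p\lambda_p(e_i-e_j)$ with all $\lambda_p>0$. The ideal point then cancels:
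$$\sum_p\lambda_p\delta_p(M,v)=w_F^Th(M)=\langle Q_F,M\rangle\quad\text{for all }v.\tag{2}$$
If this number is nonzero, choose the sign of $w_F$ to make it positive, and let $\Omega_F=\{v:\delta_p(M,v)>0\text{ for all edges }p\}$. A user whose pseudo-ideal point lies in $\Omega_F$ *witnesses* $F$.

**Lemma 2.1.** *Let the catalog be generic.*

*(a) If $\langle Q_F,M\rangle>0$, then $\Omega_F$ is nonempty, and every $M'$ that explains the ranking of a witness satisfies $\langle Q_F,M'\rangle>0$.*

*(b) If $M'$ does not explain the ranking given by $(M,v)$, then $v\in\Omega_F$ for some test and some choice of forest with $\langle Q_F,M\rangle>0\ge\langle Q_F,M'\rangle$.*

An unlimited crowd therefore reveals the signs of $S$ linear functions of $M$.

### 2.1 Necessary conditions for fine resolution

**Proposition 2.2.**

*(a) For any fixed $M\succ0$ and a Gaussian catalog with $n\le D+d$, we have $\rho_\infty=\infty$ almost surely.*

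*(b) Fix any generic catalog with $n\ge d+2$, and let $M=I+Z/(100d)$. With probability at least $0.98$, $M\in\mathcal M$ and $\rho_\infty\ge c/(dS)$.*

Part (a) is the obstruction in [1, Proposition 2.1(c)]. Part (b) says that even a carefully designed catalog cannot resolve a typical metric much more finely than $1/S$.

### 2.2 Sufficient condition for fine resolution

The $S$ tests are functions of only $nd$ numbers, so they are far from independent. Nevertheless, a random catalog nearly attains both limits of Proposition 2.2 at once.

**Theorem 2.3.** *Fix $M\in\mathcal M$ and let $D+d+1\le n\le e^{cd}$. With probability at least $1-C/n$, a Gaussian catalog satisfies*
$$\frac{n^{-C}}{S}\le\rho_\infty\le\frac{e^{C\log^2n}}{S}.$$

**Corollary 2.3.1.** *At $n=D+d+1$, with probability at least $1-C/d^2$,*
$$\rho_\infty=\exp\big(-3d\log d+O(d)\big).$$

The corollary follows by substituting $n=(d+1)(d+2)/2$ into (1).

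**Remark 2.4.** The proof must show that the tests which nearly vanish at $M$ surround it in every direction. At a polynomially small scale, this follows from a subset-sum structure among tests obtained by splitting one block. A second moment estimate then transfers the conclusion to a scale near $1/S$.

## 3 Recovery from finitely many users

Now let $K$ users, with ideal points drawn independently from an unknown law $\nu$, report their rankings. Some diversity is needed, since $K$ copies of one user are no better than one.

**Definition 3.1.** A crowd is *diverse* if $\nu\ge\frac12\nu_0$, where $\nu_0$ is the Cauchy law with density proportional to $(1+\|u\|^2)^{-(d+1)/2}$. The remaining half of $\nu$ may be any law that produces no ties, and it may depend on the catalog.

Let $\rho_K$ be the supremum of $\operatorname{dist}(M,M')$ over all $M'$ that explain the $K$ observed rankings. Finding such an $M'$ is a convex problem: in the variables $(M',v_1,\dots,v_K)$ of [1], it consists of $M'\succ0$ and $K(n-1)$ linear inequalities. Define
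$$\varepsilon_K=(SK)^{-1/(d+1)}+S^{-1}.$$

### 3.1 Recovery guarantees

**Theorem 3.1.** *Fix $M\in\mathcal M$. Let the catalog be Gaussian and the crowd diverse.*

*(a) If $D+d+1\le n\le e^{cd}$, then $\min\{\rho_K,1\}\le e^{C\log^2n}\varepsilon_K$ with probability at least $1-C/n$.*

*(b) For every $d$ and $\delta>0$ there is $L=L(d,\delta)$ such that, whenever $n,K\ge L$, with probability at least $1-\delta$,*
$$\rho_K\le L\big(n^{-2}K^{-1/(d+1)}+n^{-2d-2}\big).$$

### 3.2 Minimax lower bound

An estimator could also use how often each ranking occurs. In the worst case this gains little.

**Theorem 3.2.** *Let the catalog be Gaussian, with $n\ge D+d+1$, and let $K\ge1$. For every estimator $\widehat M$ there are $M\in\mathcal M$ and a diverse crowd such that, with probability at least $1/4$,*
$$\operatorname{dist}(\widehat M,M)\ge\max\left\{\frac{(SK)^{-1/(d+1)}}{(d\log(nK))^{C}},\ \frac{c}{dS}\right\}.$$

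**Remark 3.3.** In fixed dimension and up to logarithms, one user cannot beat $n^{-2}$, while a crowd reaches $n^{-2d-2}$ once $K\approx n^{2d(d+1)}$. Before that point, halving the error takes $2^{d+1}$ times as many users, but only $\sqrt2$ times as many items. In the range of Theorem 3.1(a), the attainable number of bits of precision is
$$\min\left\{\frac{\log_2K}{d+1},\ \log_2S\right\}+O(\log^2n).$$
Only Theorem 3.1(a) uses the heavy tails of $\nu_0$. The proofs of Theorems 3.1(b) and 3.2 also apply when $\nu_0=\mathcal N(0,I)$.

## A Limitations

Our results concern exact rankings under an exactly shared metric. The finest resolution requires an enormous crowd and is not robust to mistaken answers. The bounds differ by $e^{O(\log^2n)}$ in high dimension and by logarithms in fixed dimension. We have no matching upper bound when $d\to\infty$ and $\log n$ is of order $d$ or larger. Theorem 3.2 uses the freedom in the unknown half of the crowd, so it does not apply when the law of the ideal points is known.

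## B Related work

Good and Tideman [5] count the rankings of a Euclidean ideal point model using Stirling numbers of the first kind. The possible sets of rankings are studied in [6] for $d=1$ and in [7] for $n=d+2$, where subset sums also appear. Lemma 2.1 is an instance of the standard correspondence between translates of a hyperplane arrangement and its discriminantal arrangement [8]. Uniqueness in ordinal unfolding with a continuum of items is treated in [9], and localization of one user under a known metric in [10].

The Fourier and second moment arguments below adapt methods from random number partitioning [11, 12]. The proof of Lemma D.1 uses leave-one-out and decoupling ideas familiar from smoothed analysis [13].

## C Proofs of basic properties and necessary conditions

**Proof of (1).** Each test is determined by a forest with $d+1$ edges. The number of these forests is at most the right side of (1). For $t\le d+1$, the number of matchings with $t$ edges is
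$$\frac{n(n-1)\cdots(n-2t+1)}{2^tt!}\ge e^{-4t^2/n}\frac{n^{2t}}{2^tt!}\ge e^{-8}\frac{n^{2t}}{2^tt!}.\tag{3}$$
Distinct matchings with $d+1$ edges give distinct tests. ∎

**Proof of Lemma 2.1.** (a) The map $v\mapsto(\delta_p(M,v))_p$ has rank $d$, so its image is the entire hyperplane described by (2). Hence there is a point $v_F$ at which
$$\delta_p(M,v_F)=\langle Q_F,M\rangle/\|\lambda\|_1\quad\text{for every edge }p.\tag{4}$$
This point lies in $\Omega_F$. The second claim is (2) applied to $M'$.

(b) Orient the $n-1$ consecutive pairs of the ranking so that $\delta_p(M,v)>0$. The system $\delta_p(M',v')>0$ has no solution $v'$. By Motzkin's transposition theorem, some nonzero $\lambda\ge0$ with $\sum_p\lambda_p(x_i-x_j)=0$ satisfies $\sum_p\lambda_p\delta_p(M',0)\le0$. We may take $\lambda$ on an extreme ray of the cone of nonnegative dependencies. Its support is then minimally dependent, so by genericity it is a forest with exactly $d+1$ edges. The components of this forest form the required test. ∎

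We record one more fact. Each $\lambda_p$ is, up to sign, the sum of $w_F$ over the at most $d+1$ items on one side of $p$ in its tree. Thus the selection matrix $B$ of such a forest, with rows $(e_i-e_j)^T$, satisfies
$$\sigma_{\min}(B)\ge1/(d+1),\qquad\sigma_{\max}(B)\le\sqrt{2d+2}.\tag{5}$$
From now on, $q_F=Q_F/\|Q_F\|$. Tests with $Q_F=0$ play no role in Lemma 2.1 and are ignored.

**Proof of Proposition 2.2.** (a) Removing items only increases $\rho_\infty$, so take $n=D+d$. Some nonzero polynomial of degree at most two vanishes on all items. Almost surely the items lie on no hyperplane and on no $M$-sphere. The quadratic part $\Delta$ of this polynomial is therefore not a multiple of $M$.

All positive definite matrices $M+t\Delta$ explain the same rankings. They approach a nonzero singular matrix as $t$ tends to a finite endpoint of its range, so $\rho_\infty=\infty$.

(b) We have $\|M-I\|\le1/4$ with probability at least $0.99$. For each test,
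$$\mathbb P(|\langle q_F,M\rangle|\le\varepsilon)\le100d\varepsilon.\tag{6}$$
Take $\varepsilon=10^{-4}/(dS)$. With probability at least $0.99$, none of these events occurs. By Lemma 2.1(b), $M'=M+\varepsilon e_1e_1^T$ then explains every ranking of $M$, and $\operatorname{dist}(M,M')\ge\varepsilon/3$. ∎

## D Proofs of Theorems 2.3 and 3.1(a)

Throughout this appendix the catalog is Gaussian and $D+d+1\le n\le e^{cd}$. For small $c$, this forces $d$ to be large.

### D.1 Conditioning of the catalog

The least singular value of a matrix with $k$ independent rows is at least $k^{-1/2}$ times the least distance from a row to the span of the others. For a test $F$, the restriction $X|_{W_F}$ is a $d\times(d+1)$ Gaussian matrix. Hence
$$\mathbb P\big(\sigma_{\min}(X|_{W_F})\le t\big)\le Cd^{3/2}t.\tag{7}$$

**Lemma D.1.** *With probability at least $1-C/n$, the following hold.*

*(i) $\|x_i\|\le n$ for all $i$.*

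*(ii) $\|\sum_iw_ix_ix_i^T\|\ge n^{-C}\|w\|$ whenever $w$ has at most $4d$ nonzero entries.*

*(iii) $\|h(\Delta)+X^Tv+b\mathbf 1\|\ge n^{-C}\|\Delta\|$ for all symmetric $\Delta$ and all $v,b$.*

*Proof.* Part (i) is a Gaussian tail bound.

For (ii), fix a space $V$ of symmetric matrices with $\dim V\le4d$, and let $x\sim\mathcal N(0,I)$. Let $x'$ be the first $\lceil d/2\rceil$ coordinates of $x$. From the others take $\ell=\lfloor d/40\rfloor$ disjoint blocks $x^{(j)}$ of length $20$.

Successively choose $\lceil d/2\rceil\times20$ matrices $B_j$ of unit Frobenius norm, with top left singular vectors $b_j$, subject to two conditions:

- The columns of $B_j$ are orthogonal to $b_1,\dots,b_{j-1}$.
- $B_j$ is orthogonal to the corresponding submatrix of every element of $V$.

This is possible because $20(d/2-d/40)>4d$. The distance from $xx^T$ to $V$ is at least $\max_j|x'^TB_jx^{(j)}|$. Given $x'$, these forms are independent Gaussians with standard deviations at least $|b_j^Tx'|/5$. Since the $b_j$ are orthonormal, the distance is at most $t$ with probability at most
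$$\prod_{j\le\ell}\mathbb E\min\{1,5t/|b_j^Tx'|\}\le(C\sqrt t)^{\ell}.$$
Apply this with $x=x_i$ and $V$ spanned by $4d-1$ other matrices $x_jx_j^T$. A union bound over at most $n^{4d}$ choices, with $t=n^{-C}$, proves (ii).

For (iii), consider the square matrix with rows $(1,x_i,x_ix_i^T)$ for $i\le D+d+1$. The distance from row $i$ to the span of the others is $|f(x_i)|$. Here $f(x)=b+v^Tx+x^T\Delta x$ has a unit coefficient vector and is independent of $x_i$. We have
$$\mathbb Ef(x)^2=(b+\operatorname{tr}\Delta)^2+\|v\|^2+2\|\Delta\|^2\ge c/d.$$
For polynomials of degree at most two, the Carbery–Wright inequality [14] states that $\mathbb P(|f(x)|\le t(\mathbb Ef^2)^{1/2})\le C\sqrt t$. Take $t=n^{-4}$ and a union bound over the rows. ∎

### D.2 Splitting a block

Let $s=2k$ with $C\le s\le d/2$. Let $\mathcal G$ be the set of partitions consisting of one block of size $s$, together with $d+3-s$ blocks of size two and singletons. Each member of $\mathcal G$ also comes with a pairing of the items in its large block.

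For $G\in\mathcal G$ we have $\dim W_G=d+2$, so $P_G=W_G\cap\ker X$ is a plane. A sign vector $\sigma\in\{\pm1\}^k$ selects one item from each pair in the large block, and so splits that block in half. The result is a test $F$ with $w_F\in P_G$.

**Lemma D.2.** *Fix $G\in\mathcal G$ and $e^{-cs}\le\alpha\le1$. With probability at least $1-Ce^{-cs}$, every unit vector of $P_G$ is within $\alpha$ of $\pm w_F$ for at least a fraction $c\alpha/s^2$ of the sign vectors.*

We call $G$ *rich* when this conclusion holds.

*Proof.* The plane $P_G$ is uniformly distributed in $W_G$. Represent it as the span of two independent standard Gaussian vectors $g,g'\in W_G$. For the $j$th pair $(i,i')$, put $\gamma_j=(g_i-g_{i'},\,g'_i-g'_{i'})/\sqrt2$. These are independent standard Gaussians in $\mathbb R^2$.

Let $Y=\sum_j\sigma_j\gamma_j$. Vectors in $W_G$ sum to zero on the large block, so $\theta_1g+\theta_2g'$ lies in $W_F$ exactly when $\theta^TY=0$. Except with probability $Ce^{-cd}$, the matrix $[g,g']$ has condition number at most two. It therefore suffices to show that the direction of $Y$ comes close to every direction often enough.

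Put $\zeta=c'\alpha/k$ for a small constant $c'$. Given the $\gamma_j$, the density of $Y+\mathcal N(0,\zeta^2I)$ under uniform signs is
$$f(y)=\frac1{4\pi^2}\int_{\mathbb R^2}\cos(t^Ty)\,e^{-\zeta^2\|t\|^2/2}\prod_j\cos(t^T\gamma_j)\,dt.$$
Fix a large constant $L$. Except with probability $Ce^{-ck}$,
$$\sum_j\|\gamma_j\|^2\le4k,\qquad\max_j\|\gamma_j\|\le\frac{\sqrt k}L,\qquad\sum_{\|\gamma_j\|\le1}\gamma_j\gamma_j^T\succeq c_0kI,$$
where $c_0$ does not depend on $L$. For $\|y\|\le2$, split the integral into three ranges. We use $e^{-z^2}\le\cos z\le e^{-z^2/2}$ for $|z|\le1$.

- For $\|t\|\le L/\sqrt k$ the integrand is nonnegative. For $\|t\|\le1/\sqrt k$ it is at least $e^{-6}$. This range contributes at least $e^{-6}/k$.
- The range $L/\sqrt k\le\|t\|\le1$ contributes at most $2\pi(c_0k)^{-1}e^{-c_0L^2/2}$ in absolute value.
- For $\|t\|\ge1$ we have $\mathbb E|\cos(t^T\gamma_j)|\le0.8$. Uniformly in $y$, this range is bounded by a variable of mean at most $C\zeta^{-2}0.8^k$. By Markov's inequality it contributes at most $e^{-8}/k$, except with probability $Ce^{-ck}$.

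Thus $f(y)\ge c/k$ for all $\|y\|\le2$.

Now integrate $f$ along a segment $\{r\theta:1\le r\le2\}$, where $\theta$ is any unit vector. The smoothing kernel centered at $Y$ integrates to at most $1/\zeta$ along the segment. It integrates to at most $\zeta^{-2}e^{-k^2/2}$ if $Y$ is farther than $k\zeta$ from the segment. So a fraction at least $c\zeta/k$ of the sign vectors put $Y$ within $k\zeta$ of the segment. For these, the angle between $Y$ and $\theta$ is at most $2c'\alpha$. ∎

### D.3 Main argument

We treat Theorem 2.3 as the case $K=\infty$, in which every nonvanishing test is witnessed. For finite $K$, each user is, with probability $1/2$, a draw from $\nu_0$ independent of the catalog. We discard the other users, which can only increase $\rho_K$.

Let $\mathcal F$ be the set of tests obtained by splitting members of $\mathcal G$. By symmetry, a uniform split of a uniform $G$ is uniform on $\mathcal F$. Set
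$$\tau=n^{-3},\quad\eta=n^{-C_1},\quad s=2\lceil C_2\log n\rceil,\quad\varepsilon=\max\left\{\frac1{\eta|\mathcal F|},\ \frac{K^{-1/d}}{\eta^5}\right\}.$$
We choose $C_1$ large, then $C_2$ large, and then the constant in $n\le e^{cd}$ small. In Steps 1–5, exponents written $C$ do not depend on $C_1$ or $C_2$.

Every matching with $d+3-s$ edges extends to a member of $\mathcal F$, so (1) and (3) give $|\mathcal F|\ge cn^{-2s}S$. Also $K^{-1/d}\le n^2(SK)^{-1/(d+1)}$. Hence $\varepsilon\le e^{O(\log^2n)}\varepsilon_K$.

It suffices to prove $\rho_K\le n^C\varepsilon$ when $\varepsilon\le\eta$. If $\varepsilon>\eta$, Theorem 3.1(a) is trivial, and this case does not arise for $K=\infty$.

**Step 1: Randomizing the metric.** Put $\widetilde M=M+\tau Z$, with $Z$ independent of everything else. With probability at least $1-1/n$ we have $\|Z\|\le n$. On this event,
$$A=M^{-1/2}\big(M^{-1/2}\widetilde MM^{-1/2}\big)^{1/2}M^{1/2}$$
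satisfies $A^TMA=\widetilde M$ and $\|A-I\|\le Cn^{-2}$.

The instances $(AX,M,u_k)$ and $(X,\widetilde M,A^{-1}u_k)$ have the same $\rho_K$. Given $Z$, Pinsker's inequality bounds the total variation distance between $AX$ and $X$ by $C\sqrt n\|A-I\|\le C/n$. It therefore suffices to analyze the second instance.

Write $T_F=\langle q_F,\widetilde M\rangle$, with the sign of $q_F$ now fixed by the catalog alone. Given $X$, this variable is Gaussian with variance $\tau^2$. A union bound gives $\min_F|T_F|>\tau/(nS)$ over all tests, with probability at least $1-1/n$. Lemma 2.1(b) now proves the lower bound in Theorem 2.3.

For the upper bound, let $\varphi_a$ be the $\mathcal N(0,a^2)$ density, and define
$$\Sigma_a=\operatorname*{avg}_{F\in\mathcal F}\varphi_a(T_F)\,q_F\otimes q_F,\qquad m=\operatorname*{avg}_{F\in\mathcal F}\varphi_\varepsilon(T_F)\operatorname{sign}(T_F)\,q_F.$$
We work on the event of Lemma D.1, and expectations below include its indicator.

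**Step 2: Nondegeneracy at scale $\eta$.** We claim that, with probability at least $1-C/n$,
$$\langle\Delta,\Sigma_\eta\Delta\rangle\ge n^{-C}\|\Delta\|^2\quad\text{for all }\Delta\perp\widetilde M.\tag{8}$$

Write $h=h(\widetilde M)$. Let $\mu_G$ be a unit vector of $P_G$ orthogonal to $h$. Let $\mathcal L\subset\mathbb R^n$ be spanned by $\mathbf 1$, $h$ and the rows of $X$, so that $\mu_G\perp\mathcal L$. Define richness with $\alpha=\eta n^{-C}$. By Lemma D.1(i) and (ii), this $C$ can be chosen so that $\|w_F\mp\mu_G\|\le\alpha$ implies $|T_F|\le\eta$.

The *support* of a partition is the union of its nonsingleton blocks. Fix two tests $H_1,H_2$ with disjoint supports, each obtained from a member of $\mathcal G$ by dissolving one block of size two. List all $G\in\mathcal G$ obtained by adding to $H_j$ a pair outside its support, for $j=1,2$. The list has at most $n^2$ members.

With probability at least $1-C/n$, the list has two properties:

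- All its members are rich. This follows from Lemma D.2.
- Both maps $W_{H_j}\to\mathbb R^{d+1}$ given by $w\mapsto(Xw,h^Tw)$ have inverses of norm at most $n^C$. Indeed, (7) controls $X$ on the complement of $w_{H_j}$. Moreover $|h^Tw_{H_j}|=\|Q_{H_j}\||T_{H_j}|\ge n^{-C}$ with the stated probability, and $\|h\|\le n^C$.

For a pair $(i,i')$ outside the support of $H_j$, the second property gives
$$e_i-e_{i'}=w+b\mu_G,\qquad w\in W_{H_j},\quad\|w\|,|b|\le n^C,\tag{9}$$
where $G$ is the corresponding member of the list.

Suppose $y\in\mathbb R^n$ satisfies $|\mu_G^Ty|\le\beta$ throughout the list. Subtract an element of $\mathcal L$ so that $y\perp W_{H_1}$. By (9), $y$ varies by at most $n^C\beta$ outside the support of $H_1$. Its projection on $W_{H_2}$ thus has norm at most $n^C\beta$. By (9) again, $y$ varies by at most $n^C\beta$ outside the support of $H_2$. Some item lies outside both supports, so $y$ is within $n^C\beta$ of a constant vector. We have shown that
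$$\sum_{G\text{ in the list}}(\mu_G^Ty)^2\ge n^{-C}\|\operatorname{proj}_{\mathcal L^\perp}y\|^2\quad\text{for all }y.$$

The two properties have the same probability after any relabeling of the items. By Markov's inequality, they hold for at least half of all relabelings, with probability at least $1-C/n$. Averaging over relabelings and applying Lemma D.1(iii) gives
$$\operatorname*{avg}_{G\in\mathcal G}\mathbb 1\{G\text{ rich}\}\,(\mu_G^Th(\Delta))^2\ge n^{-C}\min_b\|\Delta-b\widetilde M\|^2=n^{-C}\|\Delta\|^2$$
for $\Delta\perp\widetilde M$.

For a rich $G$, a fraction at least $\eta n^{-C}$ of the splits satisfy both $\varphi_\eta(T_F)\ge c/\eta$ and
$$\|Q_F\|^2\langle q_F,\Delta\rangle^2\ge\tfrac12(\mu_G^Th(\Delta))^2-\alpha^2\|h(\Delta)\|^2.$$
Since $\|Q_F\|\le n^C$ and $\|h(\Delta)\|\le n^C\|\Delta\|$, this proves (8) for large $C_1$.

**Step 3: Passing to scale $\varepsilon$.** We claim that
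$$\mathbb E\|\Sigma_\varepsilon-\Sigma_\eta\|^2+\mathbb E\|m\|^2\le n^C\eta^{1/2},\tag{10}$$
where the first norm is the Hilbert–Schmidt norm.

Let $\psi$ be either $\varphi_\varepsilon-\varphi_\eta$ or $\operatorname{sign}\cdot\varphi_\varepsilon$. In both cases,
$$\int\psi=0,\qquad\int|\psi|\le2,\qquad\int|t\psi(t)|\,dt\le2\eta,\qquad|\psi|\le1/\varepsilon.$$
The $q_F$ are unit vectors determined by $X$. So it suffices to bound the average over $F,F'\in\mathcal F$ of $\mathbb E_X|\mathbb E_Z\psi(T_F)\psi(T_{F'})|$.

Given $X$ and $T_F$, the variable $T_{F'}$ is Gaussian with standard deviation $\tau\sin\angle(q_F,q_{F'})$. Members of $\mathcal F$ have supports of size at most $2d$. By Lemma D.1(ii), this standard deviation is therefore at least $n^{-C}\beta$, where $\beta$ now denotes the distance from $w_F$ to $W_{F'}$. Bounding the conditional density and its derivative, and using $\mathbb E_Z|\psi(T_F)|\le1/\tau$, gives
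$$|\mathbb E_Z\psi(T_F)\psi(T_{F'})|\le n^C\min\left\{\frac1\varepsilon,\frac1\beta,\frac\eta{\beta^2}\right\}.\tag{11}$$
The vector $w_F$ is uniform, up to sign, on the unit sphere of $W_F$. There are three cases.

*Two blocks of $F$ of size two avoid the support of $F'$.* Then $\beta$ is at least the length of the projection of $w_F$ on a fixed plane. Hence $\mathbb P(\beta\le z)\le Cdz^2$. The minimum in (11) is at most $\eta^{1/2}\beta^{-3/2}$, whose mean is at most $Cd\eta^{1/2}$.

*The first case fails and $F\ne F'$.* Since $W_F\not\subset W_{F'}$, some block of $F'$ contains exactly one of two items that share a block of $F$. The indicator of that block of $F'$ is orthogonal to $W_{F'}$, and its projection on $W_F$ has length at least $1/\sqrt2$. Thus $\mathbb P(\beta\le z)\le Cnz$. The mean of (11) is at most $n^C\log(1/\varepsilon)\le n^{C}$, because $\varepsilon\ge1/S$.

These pairs are rare. With $t=d+3-s\ge d/2$, at least $t-1$ of the $t$ blocks of size two must meet the support of $F'$. The fraction of such pairs is at most $t(4d/n)^{t-1}\le e^{-d}\le\eta$.

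*$F=F'$.* These pairs contribute at most $n^C/(\varepsilon|\mathcal F|)\le n^C\eta$.

Together the three cases prove (10).

**Step 4: Finding witnesses.** Suppose $\|Z\|\le n$, $\sigma_{\min}(X|_{W_F})\ge\eta$ and $|T_F|\ge\eta\varepsilon$. By (4) and (5), $\Omega_F$ contains a ball of radius $n^{-C}\eta\varepsilon$ whose center has norm at most $n^C/\eta$.

A retained user's pseudo-ideal point has density at least $(C(1+\|v\|))^{-2d}$. Each user therefore witnesses $F$ with probability at least
$$(n^{-C}\eta^3\varepsilon)^d\ge1/(\eta K).$$
So $F$ goes unwitnessed with probability at most $e^{-1/\eta}\le\eta$.

Tests that fail the singular value condition are controlled by (7) and $\mathbb E_Z\varphi_\varepsilon(T_F)\le1/\tau$. For the condition on $T_F$, we use $\mathbb E_Z[\varphi_\varepsilon(T_F)\mathbb 1\{|T_F|<\eta\varepsilon\}]\le\eta/\tau$. Altogether,
$$\mathbb E\Big[\mathbb 1\{\|Z\|\le n\}\operatorname*{avg}_{F\in\mathcal F}\varphi_\varepsilon(T_F)\mathbb 1\{F\text{ unwitnessed}\}\Big]\le n^C\eta.\tag{12}$$

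**Step 5: Conclusion.** Put $\omega_F=\varphi_\varepsilon(T_F)\mathbb 1\{F\text{ witnessed}\}/|\mathcal F|$ and $\bar q_F=\operatorname{sign}(T_F)q_F$. Note that $\mathbb E\sum_F\omega_F|T_F|\le\varepsilon/\tau$.

Combine this with (8), (10), (12) and Markov's inequality. For large $C_1$ there is $\kappa=n^{-C}$ such that, with probability at least $1-C/n$,
$$\sum_F\omega_F\langle\bar q_F,\Delta\rangle^2\ge\kappa\|\Delta\|^2\ \ (\Delta\perp\widetilde M),\qquad\Big\|\sum_F\omega_F\bar q_F\Big\|\le\frac\kappa2,\qquad\sum_F\omega_F|T_F|\le n^C\varepsilon.$$

Let $M'$ explain the data, and scale it so that $\Delta=M'-\widetilde M$ is orthogonal to $\widetilde M$. For a witnessed test, Lemma 2.1(a) gives $\langle\bar q_F,\Delta\rangle>-|T_F|$. Hence $|\langle\bar q_F,\Delta\rangle|\le\langle\bar q_F,\Delta\rangle+2|T_F|$, and
$$\kappa\|\Delta\|^2\le\|\Delta\|\sum_F\omega_F|\langle\bar q_F,\Delta\rangle|\le\|\Delta\|\Big(\frac\kappa2\|\Delta\|+2n^C\varepsilon\Big).$$
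Thus $\|\Delta\|\le n^C\varepsilon$. This is small and $\widetilde M\succeq I/4$, so $\operatorname{dist}(\widetilde M,M')\le n^C\varepsilon$. ∎

## E Proofs of the remaining results

### E.1 Proof of Theorem 3.1(b)

Constants in this proof may depend on $d$. Change coordinates so that $M=I$. The item density and the density of $v$ under $\nu_0$ are then bounded above and below on bounded sets, uniformly over $\mathcal M$. Put
$$\varepsilon=L_0\big(n^{-2}K^{-1/(d+1)}+n^{-2d-2}\big),\qquad y=n^2\varepsilon.$$
We choose $L_0$ large, and then $n$ and $K$ large enough that $y\le1$.

**Step 1: A test with a prescribed direction.** Fix a traceless symmetric matrix $E$ of unit norm. Let $a_0=-\mathbf 1$ and $a_p=e_p$ for $1\le p\le d$. There are vectors $b_p\perp a_p$ with
$$\tfrac12\sum_{p=0}^d(a_pb_p^T+b_pa_p^T)=E.$$
Indeed, $b_0$ sets the diagonal and the other $b_p$ correct the off-diagonal entries.

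Take $(b_p\pm a_p)/2$ as base positions for $d+1$ pairs $(x_p,x_p')$. Near these positions, the dependency $\lambda$ among the differences, normalized by $\sum_p\lambda_p=d+1$, is smooth and close to $\mathbf 1$. Put
$$Q=\sum_p\lambda_p(x_px_p^T-x_p'x_p'^T),\qquad T=\operatorname{tr}Q.$$
At the base positions, $Q=E$, $T=0$ and $\|x_p\|=\|x_p'\|>0$. The gradients of $T$ with respect to $x_p$ and $x_p'$ there are $2x_p$ and $-2x_p'$, both nonzero.

Call a tuple of $2d+2$ items *useful* if each item is within a small fixed distance of its base position and $T\in[\varepsilon,2\varepsilon]$. For a sufficiently small distance and small $\varepsilon$, the following hold:

- A random tuple is useful with probability at least $c\varepsilon$, by the implicit function theorem.
- Given all but one of its items, it is useful with probability at most $C\varepsilon$.
- A useful tuple satisfies $\|Q-E\|\le1/(2\sqrt D)$.
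- Its simplex $\Omega$ lies in the unit ball and has volume at least $c\varepsilon^d$. On $\Omega$ we have $0<\delta_p\le C\varepsilon$ for all $p$.

**Step 2: Counting useful tuples.** Form $2d+2$ disjoint groups of $\lfloor n/(2d+2)\rfloor$ items, and draw each position of the tuple from its own group. The number of useful tuples has mean $\mu\asymp n^{2d+2}\varepsilon\ge L_0$.

Two distinct tuples are both useful with probability at most $C\varepsilon^2$, and disjoint tuples are independent. The variance is therefore at most $\mu+C\mu^2/n$. So there are at least $\mu/2$ useful tuples, except with probability $C/L_0+C/n$.

**Step 3: Finding a witness.** Let $N(v)$ count the useful simplices containing $v$. On the event of Step 2, $\int N\ge cy^{d+1}$.

We have $N(v)\le\prod_pN_p(v)$, where $N_p(v)$ counts the pairs from the $p$th two groups whose measurement lies in $(0,C\varepsilon]$. These counts are independent. For $\|v\|\le1$ and $d\ge2$, the variable $\|x\|^2+v^Tx$ has a bounded density. Hence $\mathbb EN_p(v)^2\le C(y+y^2)$ and $\mathbb E\int N^2\le Cy^{d+1}$.

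Fix $\delta'>0$. By Markov's inequality and Cauchy–Schwarz, except with additional probability $\delta'$, the union of the simplices has volume at least
$$\Big(\int N\Big)^2\Big/\int N^2\ge c\delta'y^{d+1}.$$
All users miss this union with probability at most $\exp(-c\delta'Ky^{d+1})\le\exp(-c\delta'L_0^{d+1})$.

**Step 4: Conclusion.** Apply Steps 1–3 to $\pm E_j$, where $E_1,\dots,E_{D-1}$ is an orthonormal basis of the traceless symmetric matrices. For suitable $\delta'$, $L_0$ and $L$, every one of these directions has a witnessed useful tuple with probability at least $1-\delta$.

Let $M'=I+\Delta$ explain the data, scaled so that $\operatorname{tr}\Delta=0$. Each witnessed useful tuple gives $\langle Q,\Delta\rangle>-2\varepsilon$. Therefore
$$|\langle E_j,\Delta\rangle|\le2\varepsilon+\|\Delta\|/(2\sqrt D)\quad\text{for all }j.$$
It follows that $\|\Delta\|\le4\sqrt D\,\varepsilon$, and so $\rho_K\le C\varepsilon$. ∎

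### E.2 Proof of Theorem 3.2

Let $M=I+Z/(100d)$ and $M'=M+\varepsilon e_1e_1^T$, with $\varepsilon\le1/4$. With probability at least $0.99$, both lie in $\mathcal M$, and then $\operatorname{dist}(M,M')\ge\varepsilon/3$.

Draw $u_1,\dots,u_K$ independently from $\nu_0$. Let $\mathcal E$ be the event that both metrics lie in $\mathcal M$ and that both explain the ranking of every $u_k$ under either metric.

**Step 1: It suffices to show $\mathbb P(\mathcal E)\ge1/2$.** Toss a fair coin for each user.

- Under $M$, use $u_k$ on heads. On tails, use a point whose $M$-ranking is the $M'$-ranking of $u_k$.
- Under $M'$, use $u_k$ on tails. On heads, use a point whose $M'$-ranking is the $M$-ranking of $u_k$.

If the required point does not exist, keep $u_k$. Both crowds are diverse, and on $\mathcal E$ they produce identical data. On this event any estimate is at distance at least $\varepsilon/6$ from one of the two metrics. Averaging over $Z$ gives a fixed metric and a diverse crowd for which this error has probability at least $1/4$.

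For $\varepsilon=10^{-4}/(dS)$, inequality (6) and Lemma 2.1(b) give $\mathbb P(\mathcal E)\ge0.98$. This proves the second bound in the theorem.

For the first bound, put $\Lambda=d\log(nK)$ and $\varepsilon=\Lambda^{-C_3}(SK)^{-1/(d+1)}$, with $C_3$ large.

**Step 2: Locating the users who separate the metrics.** With probability at least $0.9$, both metrics lie in $\mathcal M$, all $\|x_i\|^2\le C(d+\log n)$, and all $\|u_k\|\le CdK$. All measurements are then at most $R=(nK)^C$ in absolute value.

Suppose the ranking given by $(M,v)$ is not explained by $M'$. The reverse case is identical. Lemma 2.1(b) supplies a forest with $|\langle q_F,M\rangle|\le\varepsilon$. Rescale its coefficients so that $\|\lambda\|=1$. By (2), $v$ lies in
$$\big\{v:|\delta_p(M,v)|\le\min(R,\varepsilon'/|\lambda_p|)\text{ for all edges }p\big\},\qquad\varepsilon'=\Lambda^C\varepsilon.$$

Let $A=BX^T$ be the $(d+1)\times d$ matrix of edge differences, and put $J(A)=\det(A^TA)^{1/2}$. Deleting row $p$ leaves a determinant of absolute value $|\lambda_p|J(A)$. Delete the row with the largest $|\lambda_p|$, which is at least $(d+1)^{-1/2}$. This shows that the displayed set has volume at most
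$$V=\frac{2^d\sqrt{d+1}}{\varepsilon'J(A)}\prod_p\min(R,\varepsilon'/|\lambda_p|),$$
where the product runs over all $d+1$ edges. The bound $V$ depends only on the catalog.

**Step 3: Bounding the expected volume.** For a fixed forest, $A=(BB^T)^{1/2}A_0$, where $A_0$ is a standard Gaussian matrix. The left kernel of $A_0$ is uniformly distributed and independent of $J(A_0)$. Moreover $J(A_0)$ is a product of independent $\chi_2,\dots,\chi_{d+1}$ variables, so $\mathbb EJ(A_0)^{-1}\le C^d$.

By (5), $J(A)\ge(d+1)^{-d}J(A_0)$. The vector $\pm\lambda$ is determined by the left kernel of $A_0$. Again by (5), its density relative to the uniform law on the sphere is at most $(Cd^2)^{d+1}$.

A uniform unit vector can be written $g/\|g\|$, with $g$ standard Gaussian. It is independent of the event $\|g\|\le2\sqrt{d+1}$, which has probability at least $3/4$. Under the uniform law, the product in $V$ therefore has mean at most
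$$\tfrac43\Big(\mathbb E\min\big\{R,\,2\sqrt{d+1}\,\varepsilon'/|g_1|\big\}\Big)^{d+1}\le\big(C\sqrt d\,\varepsilon'\log(2+R/\varepsilon')\big)^{d+1}.$$
The logarithm is at most $CC_3\Lambda$. Hence $\mathbb EV\le\varepsilon^d(C_3\Lambda^C)^{d+1}$.

**Step 4: Union bound.** By (1) and its proof, there are at most $CS$ forests. Given the catalog, each has $|\langle q_F,M\rangle|\le\varepsilon$ with probability at most $100d\varepsilon$. Given also the metric, each user's pseudo-ideal point has density at most $(Cd)^d$. Therefore
$$\mathbb P(\mathcal E^c)\le0.1+KS\,(C_3\Lambda^C\varepsilon)^{d+1}=0.1+\big(C_3\Lambda^{C-C_3}\big)^{d+1}.$$
Since $\Lambda\ge2$, this is at most $1/2$ for large $C_3$. ∎
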